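# The Cost of Doomsday Equilibria under Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a doomsday equilibrium all players win, and a coalition can make another player lose only by making everybody lose. Chatterjee, Doyen, Filiot and Raskin showed that under imperfect information the existence problem is ExpTime-complete for five classes of ω-regular objectives. We determine the exponents, which differ between the classes.

Let $n\ge4$ players move in a fixed cyclic order and own at most $w\ge c\log n$ states each, for a suitable constant $c$. The shortest equilibrium has worst-case length $2^{\Theta(nw)}$ for reachability, $2^{\Theta(n^2w)}$ for safety, $2^{\Theta(nw\log w)}$ for Büchi, and $2^{\Theta(n^2w\log w)}$ for co-Büchi objectives. Under the Exponential Time Hypothesis, these are also the optimal running times. For parity objectives with priorities up to $d$, where $4\le d\le w$, the length is as for co-Büchi objectives, but under the same hypothesis the optimal time is $2^{\Theta(n^2w(d+\log w))}$ when $n\ge\log w$. With an arbitrary turn order, the worst-case length for safety games with $k$ states is $2^{\Theta(k^3)}$.

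## 1 Introduction

Games on finite graphs are the standard model for reactive synthesis. When the participants of a protocol have their own goals, winning strategies give way to equilibria, such as secure equilibria [2] and their multi-player variants [3,4]. Participants usually see only part of the state, and synthesis for several partially informed players is undecidable in general [5].

The doomsday equilibria (DE) of Chatterjee, Doyen, Filiot and Raskin [1] are an exception. Their existence is ExpTime-complete for reachability, safety, Büchi, co-Büchi and parity objectives. The algorithm of [1] builds one automaton per player and searches the product. For $n$ players and $k$ states, the sizes stated there give a product with $2^{O(n^2k\log k)}$ states. The hardness result comes from two-player zero-sum games, so it does not tell whether the number of players must appear in the exponent.

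*Example 1.* Alice, Bob and Carol have safety objectives. Alice cannot exclude that the other two have secretly steered the game to a state $x$. The protocol now asks her to sign. Signing is harmless except in $x$, where it makes Alice and Carol lose and ends the game. If every way of being in $x$ has already made Bob lose, Alice can sign: at worst, everybody loses. If Bob may still be unharmed in $x$, she must refuse.

Her set of possible states is the same in both cases. She needs a separate set for each other player, and the agreed run must be acceptable to all players at once. This makes about $n^2$ sets. We show that a constant fraction of them can act as independent memory. □

Our results are summarized in Table 1.

1. *(Round-robin games.)* We bound the length of the shortest DE from above and below, with matching exponents and no complexity assumption. Except for parity, the same bounds hold for memory. We also give algorithms whose exponents are optimal under the Exponential Time Hypothesis (ETH).
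2. *(Arbitrary turn order.)* For safety games with $k$ states, the length and, under ETH, the time are $2^{\Theta(k^3)}$. In comparison, $2^{O(k)}$ time suffices for two-player zero-sum safety games [6,7].

| | reachability | safety | Büchi | co-Büchi | parity |
|---|---|---|---|---|---|
| length exponent $E$ | $nw$ | $n^2w$ | $nw\log w$ | $n^2w\log w$ | $n^2w\log w$ |
| time exponent $F$ | $nw$ | $n^2w$ | $nw\log w$ | $n^2w\log w$ | $n^2w(d+\log w)$ |

**Table 1.** Exponents, up to constant factors, for round-robin games with $n\ge4$ players and at most $w\ge c\log n$ states per player. Time lower bounds assume ETH. For parity, $4\le d\le w$, and the time upper bound assumes $n\ge\log w$.

In our round-robin constructions, each player can make everybody lose with a single move, and some short play is won by all. The cost arises only from combining the two requirements of a DE.

Several ingredients come from earlier work. Secretly checking one bit of a computation goes back to Reif [6], and using a product of automata as memory to Kozen [8]. Our order device uses the cycle argument of Michel [9] for Büchi complementation (see also [10]). Permutations underlie the ETH bound for Rabin games in [12], which simplifies that of [11]. Our vector device uses the two-parity consistency test of [13], and the parity upper bound adapts ranking arguments [14,15]. The main new step is to operate $\Theta(n^2)$ devices independently on a single copy of their state space.

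## 2 Doomsday Equilibria for Imperfect Information Games

**Game arenas.** We use the model of [1]. An arena has a finite state set $S$ partitioned into nonempty sets $S_1,\dots,S_n$, an initial state, a finite action set $\Sigma$, and a transition function $S\times\Sigma\to S$. Player $i$ chooses the action in $S_i$ and has a partition of $S$ into *observations*. A play is an infinite path $s_0\sigma_0s_1\sigma_1\cdots$ from the initial state.

The arena is *round-robin* if all transitions from $S_i$ lead to $S_{(i\bmod n)+1}$. This is the convention of [1] for imperfect information. The *width* of the arena is $\max_i|S_i|$.

**Observations and strategies.** The $t$-th letter of $\mathrm{Obs}_i(\rho)$ is $(o,\sigma_t)$ if $s_t\in S_i$ and $(o,\tau)$ otherwise, where $o$ is Player $i$'s observation of $s_t$. A strategy maps the past letters and the current observation to an action. It has *memory* $M$ if it is computed by a deterministic transducer with $M$ states.

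**Objectives.** Player $i$ has an objective $\varphi_i$. Given a set $T_i\subseteq S$, he must visit it (reachability), never leave it (safety), visit it infinitely often (Büchi), or eventually stay in it (co-Büchi). Given $p_i:S\to\{0,\dots,d\}$, the least priority seen infinitely often must be even (parity). All objectives of a game are of the same class.

**Doomsday equilibria.** A play is *unfair to* Player $i$ if he loses it and some other player wins it. A strategy profile is a DE if all players win its outcome and, for each $i$, no play consistent with the strategy of Player $i$ is unfair to him. The *length* of a DE is the least $|u|+|v|$ such that its outcome is $uv^\omega$, and is infinite if there is no such decomposition.

Logarithms are binary. ETH [21] asserts that for some $\varepsilon>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\varepsilon N})$.

## 3 Complexity of DE for Round-Robin Games

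We prove the following two theorems, with $E$ and $F$ as in Table 1.

**Theorem 1.** *Consider a round-robin game with $n\ge2$ players and width at most $w$, where $w\ge2$. For parity, assume $1\le d\le w$.*

*(a) If there is a DE, there is one of length $2^{O(E)}$. For the four classes other than parity, its strategies can be chosen with memory $2^{O(E)}$.*

*(b) The existence of a DE is decidable in time $2^{O(F)}|\Sigma|^{O(1)}$, provided for parity that $n\ge\log w$.*

**Theorem 2.** *There is a constant $c$ with the following property. Let $n\ge4$ and $w\ge c\log n$, and for parity let $4\le d\le w$. For each class, among round-robin games with $n$ players, width at most $w$ and $(nw)^{O(1)}$ actions:*

*(a) There is a game that has a DE, and in which every DE has length at least $2^{E/c}$ and requires memory at least $2^{E/c}$ for some player.*

*(b) Every 3-CNF formula with at most $F/c$ variables and no repeated clause can be transformed in time $(nw)^{O(1)}$ into a game that has a DE iff the formula is satisfiable. Hence, under ETH, no algorithm runs in time $2^{o(F)}|\Sigma|^{O(1)}$.*

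### Generic algorithm

Let $K_i$ be the set of infinite words that are not the observation of any play unfair to Player $i$. A finite word $\kappa$ is *defensible* for Player $i$ if he has a strategy such that no play whose observation starts with $\kappa$, and that follows this strategy from position $|\kappa|$ on, is unfair to him.

The next lemma is the characterization of [1], except that our prefixes end with an action, so that they account for the player's last honest move. It holds for any turn order.

**Lemma 1.** *A play $\rho$ is the outcome of a DE iff all players win it and, for each $i$, the word $\mathrm{Obs}_i(\rho)$ is in $K_i$ and all its prefixes are defensible.*

*Proof.* Given a DE, every play with observation $\mathrm{Obs}_i(\rho)$ is consistent with the strategy of Player $i$. That strategy also witnesses defensibility of every prefix.

Conversely, let Player $i$ play as in $\rho$ while his observations and turns agree with $\mathrm{Obs}_i(\rho)$. If they first disagree at position $t$, he switches to the strategy for the defensible prefix of length $t$. A consistent play either has observation $\mathrm{Obs}_i(\rho)\in K_i$ or is covered by such a strategy. □

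We use the following results.

- A nondeterministic co-Büchi automaton with $a$ states has a deterministic co-Büchi equivalent with $3^a$ states [16].
- A nondeterministic Streett automaton with $a$ states and $h$ pairs has a deterministic Rabin equivalent with $2^{O(ah\log(ah))}$ states and $O(ah)$ pairs [17,18]. Büchi automata are the case $h=1$.
- Streett games with $p$ pairs are solvable in time $p^{O(p)}$ times a polynomial in their size [11], and memory $p!$ suffices to win them [19].
- Streett emptiness is decidable in polynomial time [20]. A nonempty automaton with $a$ states and $p$ pairs has an accepting lasso of length $O(ap)$.

*Proof of Theorem 1, except for parity.* Annotate each letter with the owner of the current state, which is determined by the position. An automaton reading annotated letters can guess a compatible play while storing only a number in $\{1,\dots,w\}$. The complement of $K_i$ is therefore the union of the languages of the following automata, each with $O(w)$ states.

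- *Reachability:* one co-Büchi automaton. The play avoids $T_i$, and a bit records a visit to another target.
- *Safety:* one co-Büchi automaton for each $j\ne i$. The play stays in $T_j$, and a bit records that it has left $T_i$.
- *Büchi:* one Büchi automaton. The play eventually avoids $T_i$ and visits $\bigcup_jT_j$ infinitely often.
- *Co-Büchi:* one Büchi automaton for each $j\ne i$. The play eventually stays in $T_j$ and is outside $T_i$ infinitely often.

Determinize, complement and intersect them. This gives a deterministic Streett automaton $D_i$ for $K_i$ with $2^{O(E/n)}$ states. Its number $p$ of pairs is respectively $1$, $n-1$, $O(w)$ and $O(nw)$, so $p\log p=O(E)$.

Consider the game on $D_i$, extended with a counter that supplies the annotations. At each step the opponent picks an observation and says whether it is the turn of Player $i$, who then picks an action if it is. Words that match no play belong to $K_i$. Hence $\kappa$ is defensible iff Player $i$ wins from the state reached on $\kappa$. These games are solved in time $2^{O(E)}|\Sigma|^{O(1)}$.

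Take the product of the arena with all the $D_i$, restricted to winning states, and require that all objectives hold. Reachability needs $n$ extra bits. The result is a Streett automaton with $2^{O(E)}$ states and $(nw)^{O(1)}$ pairs. By Lemma 1 it accepts exactly the outcomes of DEs, which gives the time and length bounds. Each player stores the position in the lasso, the state of $D_i$, and the memory for his Streett game. □

Parity objectives are treated in the Appendix. We now turn to the lower bounds.

### Devices

Fix an even $r\ge4$ and $1\le\delta\le r$. A *device* is a nondeterministic automaton over a constant-size alphabet $\Gamma$ of *operations*, with a set of *bad* runs. A finite or infinite word is *legal* if it has no bad run.

Each device has states $1,\dots,r$, called *cells*. The operations `rot` and `swap` apply the cyclic shift and the transposition $(1\,2)$ to the cells. Picture $r$ tokens, one per cell, moved by these operations: a run travels with its token. Each device also has *checks*, which make assertions about fixed *attributes* of the tokens. Unless stated otherwise, an operation leaves the state unchanged.

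**Set device.** The odd cells are initial. Their tokens are black and the others are white. The check `white` asserts that the token in cell 1 is white. It sends cell 1 to an absorbing state `err`. A run is bad if it reaches `err`.

**Order device.** All cells are initial, and the attribute is a linear order on the tokens. The check `cmp` asserts that the token in cell 1 is greater than the token in cell 2. On `cmp`, a run in cell 1 may stay, or jump to cell 2 by a *marked* transition. A run is bad if it has infinitely many marks.

**Vector device.** All cells are initial, and each token has $\delta$ bits as attributes. Cell 1 carries a counter $x\in\{0,\dots,\delta\}$, initially 0. The operation `inc` increments it up to $\delta$, and all other operations reset it. On the operation $\mathtt{is}_v$, for $v\in\{0,1\}$, a run in cell 1 with $x\ge1$ may choose to emit the *colour* $(x,v)$.

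The block $\mathtt{inc}^x\,\mathtt{is}_v$, with $1\le x\le\delta$, is a check asserting that bit $x$ of the token in cell 1 is $v$. We use only words made of `rot`, `swap` and such blocks. A run is bad if some colour recurs infinitely often and, for the least $x$ with a recurring colour, both $(x,0)$ and $(x,1)$ recur.

**Lemma 2.** *A word is legal for the set device iff all its checks are true. It is legal for the order or vector device iff, for some attributes, all but finitely many checks are true. For these two devices, no suffix of a legal word has a bad run from any state.*

*Proof.* The first claim is immediate.

For the order device, draw an arc from one token to another if the first is asserted to be greater infinitely often. A cycle yields a run with infinitely many jumps. Without a cycle, the arcs extend to a linear order. Given a linear order that makes almost all checks true, every sufficiently late jump leads to a smaller token, so every run has finitely many marks.

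For the vector device, suppose that both values of one bit of one token are asserted infinitely often. The run that follows this token and emits only these two colours is bad. Otherwise, suitable attributes exist. Given such attributes, a run from any state follows one token, and its counter is correct after the first reset. It therefore cannot emit both $(x,0)$ and $(x,1)$ infinitely often. □

### Controllers

Consider $m\cdot m'$ copies of a device, where $m'\in\{1,m\}$. A *controller* is a finite graph with an initial vertex, whose edges carry *instructions* $(i,j,a)$, meaning "apply $a$ to copy $(i,j)$".

A path is *complete* if it starts at the initial vertex and is infinite. For set devices we also use *terminating* controllers, whose complete paths are instead finite and end at a final vertex. A path is *legal* if it sends a legal word to each copy.

For set, order and vector devices respectively, let
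$$N=mm'\,\tfrac r2,\qquad N=mm'\,\tfrac r2\left\lfloor\log\tfrac r2\right\rfloor,\qquad N=mm'\,r\delta .$$

**Lemma 3.** *The following controllers can be built in time $(mr)^{O(1)}$, in both variants for set devices.*

*(a) For set and order devices, a controller that has a legal complete path, and in which every such path has at least $2^N$ edges and, if infinite, no eventual period below $2^N$.*

*(b) For each device and each 3-CNF formula on $N$ variables without repeated clauses, a controller that has a legal complete path iff the formula is satisfiable.*

*Proof.* We represent $N$ bits in the devices and give acyclic subgraphs of polynomial size that *test* or *flip* one bit. A test can be traversed with all checks true iff the bit has the tested value, and it restores the arrangement of the tokens. A flip can always be traversed with all checks true, and then it changes exactly that bit.

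Permutations of cells are written as products of adjacent transpositions, each of the form $\mathtt{rot}^s\,\mathtt{swap}\,\mathtt{rot}^{r-s}$. To check given cells, move them to the front, check, and move them back.

For the set device, cells $2x-1$ and $2x$ hold one black and one white token, and bit $x$ is 0 iff cell $2x$ is white. A test checks the appropriate cell, and a flip exchanges the two. For the vector device, the bits are the attributes, and we need only tests.

For the order device, let $c_x$ be the number of cells $y<x$ whose token is smaller than that of cell $x$. As the order varies, $(c_1,\dots,c_r)$ takes all values with $0\le c_x<x$. Our bits are the $\lfloor\log(r/2)\rfloor$ low bits of each $c_x$ with $x>r/2$.

The controller compares two cells by branching into the two possible assertions, exactly one of which is true. It can thus compute $c_x$, keeping the count in its vertex. To change $c_x$ by $\pm1$, it scans the cells $y<x$ for the next greater or next smaller token and exchanges that cell with $x$. The exchanged tokens are adjacent in the order of the first $x$ cells, so $c_z$ is unchanged for $z<x$. It is also unchanged for $z>x$, because the set of tokens before cell $z$ is the same. At most $r$ such changes set $c_x$ to any value below $r/2$. Branches on which a test or scan fails are dead ends.

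For (a), use vertices $u_1,\dots,u_{N+1}$, starting at $u_1$. From $u_x$ there are two branches. One tests that bit $x$ is 0, flips it and goes to $u_1$. The other tests that it is 1, flips it and goes to $u_{x+1}$. The vertex $u_{N+1}$ is final in the terminating variant and equals $u_1$ otherwise.

A path with true checks exists, and it increments a counter modulo $2^N$. By Lemma 2, a legal path does so from the value 0 for set devices, and from some point on for order devices. It takes the branch to $u_{N+1}$ exactly once every $2^N$ increments, which proves (a).

For (b), arrange the clauses in a cycle, with parallel tests for the literals of each clause. For set devices, precede the cycle by an optional flip of each bit. In the terminating variant, make one pass only. A satisfying assignment is installed by the flips or by the choice of attributes, and gives a legal path. Conversely, by Lemma 2 a legal path contains a full pass with true checks, during which the bits satisfy every clause. □

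### From controllers to games

We associate a kind of controller with each class of objectives.

| | reachability | safety | Büchi | co-Büchi | parity |
|---|---|---|---|---|---|
| device | set, terminating | set | order | order | vector |
| $m'$ | $1$ | $m$ | $1$ | $m$ | $m$ |

Given such a controller $C$, we build a game whose players are, in cyclic order, a *leader* $L$, *informed players* $P_0,\dots,P_m$, and *watchers* $W_1,\dots,W_m$.

At each turn a player may *abort*, which leads to an absorbing cycle $\bot$. Actions not described below count as aborting. In a preliminary round, $P_0$ chooses a permanent *mode* while the others pass. Every later round proceeds as follows:

1. $L$ plays an edge of $C$.
2. $P_0$ passes, except in device mode.
3. Each $P_h$ with $h\ge1$ announces a pair $(a_h,f_h)\in(\Gamma\cup\{\mathtt{idle}\})\times\{0,1\}$, which is recorded in the next state only.
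4. The watchers pass.

**Honest mode.** The play goes to $\bot$ unless the round has exactly one $i$ with $a_i\ne\mathtt{idle}$ and exactly one $j$ with $f_j=1$. The round then *announces* $(i,j,a_i)$.

**Audit mode.** Write the vertices and the three components of instructions in binary. With this mode, $P_0$ chooses one bit position in one of these four codes. For a vertex position, the arena compares that bit of the source of each edge with the same bit of the previous target, or of the initial vertex for the first edge. For an instruction position, it compares that bit of the instruction on $L$'s edge with the announcement. A discrepancy raises a permanent *alarm*. Storing one bit suffices, since the index of the announcing player is known from the turn.

**Device mode.** With this mode, $P_0$ chooses an initial state of a single copy of the device. In each later round he chooses $a\in\Gamma\cup\{\mathtt{idle}\}$ and a bit $b$, both stored for the round. For reachability and Büchi objectives, $b$ must be 1. If $a\ne\mathtt{idle}$ and $b=1$, he also chooses an $a$-transition, whose mark or colour is recorded in the next state only. Otherwise the device does not move. The state after the announcement of $P_h$ *penalizes* $P_h$ if $f_h\ne b$.

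**Observations.** Informed players see the state. The others see its owner, and whether it lies in the preliminary round or in $\bot$. In addition:

- $L$ sees all announcements, and whether the mode is the device mode.
- $W_i$ sees all flags $f_h$, and whether the mode is the audit mode. After the move of $P_i$ she also sees a *signal*, which is $a$ in device mode and $a_i$ otherwise.

**Objectives other than reachability.** We list the states *adverse* to each player. They form the complement of his set $T$, or have priority 1 in the parity case. The cycle $\bot$ is adverse to all. The audit and device modes are adverse to $P_0$. The device mode and the alarm states are adverse to $L$. The remaining adverse states lie in device mode:

| | adverse to all watchers | adverse to $P_h$, $h\ge1$ |
|---|---|---|
| safety | device in `err` | states penalizing $P_h$ |
| Büchi | all states | unmarked states |
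| co-Büchi | marked states | states penalizing $P_h$ |
| parity | none | states penalizing $P_h$ |

For parity, colour $(x,0)$ has priority $2x+1$ for the watchers and for $P_1,\dots,P_m$. Colour $(x,1)$ has priority $2x+2$ for the watchers and $2x$ for $P_1,\dots,P_m$. All other non-adverse states have priority $2\delta+2$.

**Reachability objectives.** Here $L$ has an extra action `end`, which the audit treats as an edge leaving the final vertex. It leads to $\bot$ in audit mode without alarm, and in device mode outside `err`. Otherwise it starts a *closing phase*, visible to all, in which only the mode is stored and every player has one more turn. If all pass, the play enters a cycle that no action can leave. This cycle is a target for everybody in honest mode, and for $P_1$ alone in the other modes. There are no other targets.

The game has $2m+2$ players and width $O(r+\log m+\log|C|)$.

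**Lemma 4.** *The game has a DE iff $C$ has a legal complete path. The outcome of every DE is in honest mode, the edges played by $L$ form such a path, and each round announces the instruction of its edge.*

*Proof.* The plays won by all are the honest-mode plays that avoid $\bot$ and, for reachability, reach the target. Fix such a play $\rho$. Another play *mimics* $\rho$ for a player $X$ if it gives $X$ the same observation. For reachability, we require this only up to and including his turn in the closing phase.

We claim that $\rho$ is the outcome of a DE iff no play mimicking it for a player $X$ is unfair to $X$. The condition is necessary because a mimicking play is consistent with the strategy of $X$, up to irrelevant actions in an absorbing cycle.

For sufficiency, let $X$ follow $\rho$ and abort once his observation differs. A consistent play then mimics $\rho$ or is lost by everybody. For reachability, this holds because no target is reached unless $X$ passes in the closing phase.

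Honest-mode plays are never unfair, so the condition holds for the informed players. The other mimicking plays for $L$ are audits with the edges and announcements of $\rho$. An unfair one exists iff some audit raises the alarm. Thus the condition holds for $L$ iff his edges form a complete path and are announced correctly. Assume this, and let $(i_t,j_t,\alpha_t)$ be the instruction of round $t$.

The other mimicking plays for $W_i$ are in device mode. In round $t$ they have the flags of $\rho$, and they have $a=\alpha_t$ if $i_t=i$ and $a=\mathtt{idle}$ otherwise. Such a play is unfair to $W_i$ iff the watchers lose and some $P_j$ with $j\ge1$ wins.

For reachability and Büchi objectives, the device reads exactly the word sent to copy $(i,1)$. An unfair play exists iff that word has a bad run.

For the other classes, consider a round in which $P_j$ is not penalized. Then $b=1$ iff $j_t=j$, so the device moves iff $(i_t,j_t)=(i,j)$. Hence the plays that never penalize $P_j$ carry exactly the runs on the word sent to copy $(i,j)$. Plays that penalize him finitely often end with a run on a suffix of that word.

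For safety, $P_j$ wins and the watchers lose iff he is never penalized and the run is bad. For co-Büchi objectives, this happens iff he is penalized finitely often and the run is bad.

The latter equivalence also holds for parity. If no colour recurs, the watchers win. Otherwise take the least $x$ with a recurring colour. If only $(x,0)$ recurs, $P_j$ loses. If only $(x,1)$ recurs, the watchers win. If both recur and the penalties stop, the least recurring priorities are $2x+1$ for the watchers and $2x$ for $P_j$.

By Lemma 2, the condition holds for all watchers iff the path is legal. □

*Proof of Theorem 2.* Let $m=\lfloor n/2\rfloor-1$. If $n$ is odd, add an informed player who has the objective of $P_0$ and can only pass or abort. For the controllers of Lemma 3, the width is at most $c_1(r+\log m)$ for an absolute constant $c_1$. Let $r$ be the largest even number at most $w/(2c_1)$. For $c$ large enough, $r\ge4$ and the width is at most $w$.

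For the first four classes, $N=\Omega(E)$. Co-Büchi objectives are parity objectives with priorities 1 and 2, so their bounds apply to parity too. For the vector device take $\delta=\min(r,\lfloor d/2\rfloor-1)$, which gives $N=\Omega(n^2wd)$. Lemmas 3 and 4 now give (b), using the better of the two constructions for parity, and the length bound in (a).

For memory, note that along the outcome, what $L$ observes between two turns depends only on the edge he has just played. His memory state at one turn therefore determines both his action and his memory state at the next turn. With fewer than $2^N$ states, his path would end in fewer than $2^N$ edges or repeat forever with a period below $2^N$. Both contradict Lemma 3(a). □

## 4 Complexity of DE for Arbitrary Turn Order

It is remarked in [1] that the fixed order is not needed for the ExpTime bound. Without it, the hidden states need not be copied for every player, and the exponent becomes cubic in the total number of states.

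**Theorem 3.** *Consider safety games with at most $k$ states, any turn order, and any number of players, each owning a state. The worst-case length of a shortest DE is $2^{\Theta(k^3)}$. Existence is decidable in time $2^{O(k^3)}|\Sigma|^{O(1)}$ and, under ETH, not in time $2^{o(k^3)}|\Sigma|^{O(1)}$.*

*Proof.* For the upper bounds, drop the annotations in the proof of Theorem 1. The nondeterministic automata then have $O(k)$ states, and the exponent is $O(n^2k)=O(k^3)$.

For the lower bounds, let $m\ge2$ and $r=2m$. We first merge $m$ set devices into a *wide device* with $O(m)$ states, whose initial states are again the odd cells. It reads `rot` and *packets* $a\,f_1\cdots f_m\,\#$, where $a\in\{\mathtt{swap},\mathtt{white}\}$ and exactly one bit $f_j$ is 1. Such a packet is *addressed to* $j$.

A run outside cells 1 and 2 ignores the packet. A run in cell 1 or 2 guesses a bit $b$ and counts through the flags, remembering its cell, $a$, $b$ and the last flag. The state reached on $f_h$ penalizes $h$ if $f_h\ne b$. On $\#$, the run returns to its cell and applies $a$ if $b=1$. A run is bad if it reaches `err` and some $j$ is never penalized.

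The runs that never penalize $j$ simulate the set device on all rotations and the packets addressed to $j$. Take a terminating controller from Lemma 3 for $m^2$ set devices, so that $N=m^3$. Replace $(i,j,\mathtt{rot})$ by $(i,\mathtt{rot})$. Replace every other instruction $(i,j,a)$ by a path that spells its packet to wide device $i$. Rotations intended for another index come in groups of $r$ and cancel, so legality is preserved.

The game has players $L,P_1,\dots,P_m,W_1,\dots,W_m$, who may abort to a sink $\bot$ at their turns. First $L$ chooses whether to enter device mode. Then $P_1,\dots,P_m$ have one turn each. If the mode is not the device mode, $P_m$ uses his turn to choose the honest mode or the audit of a vertex bit. From then on, $L$ moves at every step until he plays `end`.

- In honest mode he plays edges, and the state records the last instruction $(i,a)$.
- In audit mode he plays edges, and the chosen bit is checked as before. An alarm leads to a separate sink, and `end` without alarm leads to $\bot$.
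- In device mode he moves a run of the wide device from an initial cell, or idles. The state records the device state and the last letter, or `idle`. Playing `end` outside `err` leads to $\bot$.

In the remaining cases, `end` starts a closing phase that stores only the mode and gives each watcher one turn. If all pass, the play enters an honest sink or an error sink, according to the mode. There are $O(m)$ states and $m^{O(1)}$ actions.

The $P_j$ see the state, and $L$ has a single observation. Watcher $W_i$ sees the closing phase, the recorded letter in device mode, and the letter $a$ in honest states $(i,a)$. She sees `idle` in all other states.

The sink $\bot$ is unsafe for all. In addition, the device and audit modes are unsafe for $L$, the states penalizing $j$ are unsafe for $P_j$, and the error sink is unsafe for all watchers.

Given a legal complete path, let $L$ avoid device mode and play the path followed by `end`. Let each $P_j$ abort exactly in device mode, and let $P_m$ otherwise choose the honest mode. Let each watcher pass iff her observation is that of the intended outcome.

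Every audit consistent with the strategy of $L$ ends in $\bot$, so he is protected. The $P_j$ are protected by aborting. If the error sink is reached while $W_i$ follows her strategy, the device has read her legal word and reached `err`. Every $j$ has then been penalized, so everybody loses. The profile is a DE.

Conversely, the outcome of a DE is in honest mode. Since $L$ cannot detect an audit, every audit must end in $\bot$. He therefore plays a complete path followed by `end`. Suppose that the word sent to some wide device $i$ had a bad run. The other players could follow this run in device mode and give $W_i$ her expected observation. She would pass and lose while some $P_j$ wins. Hence the path is legal.

Taking $m=\Theta(k)$ and applying Lemma 3 gives both lower bounds. □

## 5 Conclusion

The five ExpTime-complete problems of [1] have different exponents. In the ranges of Table 1, the number of players enters linearly for reachability and Büchi objectives, and quadratically for the other three classes. The product over all players is unavoidable in the length of equilibria and, under ETH, in the running time. For parity objectives, raising the number of priorities up to $w$ increases the time exponent under ETH, but changes the length exponent by at most a constant factor.

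We have not determined the exponents for width below $c\log n$. For parity, we leave open the case $d>w$, the running time when $n<\log w$, and the optimal memory.

## References

1. K. Chatterjee, L. Doyen, E. Filiot, J.-F. Raskin. Doomsday equilibria for omega-regular games. *Inf. Comput.* 254, 2017. arXiv:1311.3238.
2. K. Chatterjee, T. Henzinger, M. Jurdziński. Games with secure equilibria. *Theor. Comput. Sci.* 365, 2006.
3. L. Brice, J.-F. Raskin, M. Sassolas, G. Scerri, M. van den Bogaard. Pessimism of the will, optimism of the intellect: fair protocols with malicious but rational agents. arXiv:2405.18958.
4. H. Mizuno, Y. Takata, H. Seki. Complexity of the existence of constrained secure equilibria in multi-player games. arXiv:2509.01870.
5. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
6. J. Reif. The complexity of two-player games of incomplete information. *JCSS* 29, 1984.
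7. K. Chatterjee, L. Doyen, T. Henzinger, J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *LMCS*, 2007.
8. D. Kozen. Lower bounds for natural proof systems. FOCS 1977.
9. M. Michel. Complementation is more difficult with automata on infinite words. Manuscript, CNET, 1988.
10. Q. Yan. Lower bounds for complementation of ω-automata via the full automata technique. *LMCS*, 2008.
11. C. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasi-polynomial time. *SIAM J. Comput.* 51, 2022.
12. A. Casares, M. Pilipczuk, M. Pilipczuk, U. Souza, K. S. Thejaswini. Simple and tight complexity lower bounds for solving Rabin games. arXiv:2310.20433.
13. K. Chatterjee, T. Henzinger, N. Piterman. Generalized parity games. FoSSaCS 2007.
14. O. Kupferman, M. Vardi. Complementation constructions for nondeterministic automata on infinite words. TACAS 2005.
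15. Y. Cai, T. Zhang. Tight upper bounds for Streett and parity complementation. CSL 2011.
16. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32, 1984.
17. S. Safra. On the complexity of ω-automata. FOCS 1988.
18. S. Safra. Exponential determinization for ω-automata with strong-fairness acceptance condition. STOC 1992.
19. S. Dziembowski, M. Jurdziński, I. Walukiewicz. How much memory is needed to win infinite games? LICS 1997.
20. E. A. Emerson, C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Sci. Comput. Program.* 8, 1987.
21. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

## Appendix: Proof of Theorem 1 for Parity Objectives

**Defensible prefixes.** Fix $i\ne j$. The annotated observations of plays lost by $i$ and won by $j$ are recognized by an automaton with $w$ states, whose two priorities depend on the state and the letter.

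To make the acceptance depend on states only, expand each letter into a block of letters. For each state $q$ in turn, a run in $q$ visits a shared state for its $p_i$-priority, then one for its $p_j$-priority, and returns to $q$. The letters of the block name $q$, and runs in other states wait. The last letter performs the original transition. This gives a Streett automaton with $O(w+d)=O(w)$ states and $O(d)$ pairs.

Determinize, complement and intersect over $j$. Then contract the blocks, recording the acceptance sets visited in the last block. We obtain a deterministic Streett automaton $D_i$ for $K_i$ with $2^{O(nwd\log w)}$ states and $O(nwd)$ pairs. As before, its game is solved in time $2^{O(nwd\log(nw))}|\Sigma|^{O(1)}$, and the outcomes of DEs form an ω-regular set.

Parity objectives ignore finite prefixes. Thus defensibility of $\kappa$ depends only on the *belief set*, the set of states possible after $\kappa$. Exploring the product of $D_i$ with the subset construction identifies the defensible belief sets.

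**Certificates.** For an observation word $\eta$ of Player $i$, let $H_\eta$ be the graph of pairs (position, state) reachable along prefixes compatible with $\eta$. It has at most $w$ vertices per position, and its infinite paths from the initial vertex correspond to the plays with observation $\eta$. Write $p^x$ for $p_i$ if $x$ is even, and for $p_j$ if $x$ is odd. A play lies in $\varphi_i\cup\overline{\varphi_j}$ iff, for some $x$, its least recurring $p^x$-priority is $x$.

A *scheme* is an ordered tree with at most $w$ leaves. Its non-root nodes have labels in $\{0,\dots,d\}$, and along each branch the even labels increase strictly, as do the odd labels. A branch is determined by its set of labels and their sequence of parities. Listing the branches and their branching depths shows that there are $2^{O(wd)}$ schemes.

A node with $s$ children has $s+1$ *gaps*, placed before, between and after them. The children and gaps, from left to right, are its *slots*. Each non-root node also has a *top*. A *certificate* assigns every vertex of $H_\eta$ to a gap or a top so that the following hold.

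1. If a vertex $z$ is assigned within the subtree of a node labelled $x$, then $p^x(z)\ge x$, with equality if $z$ is at the top of that node.
2. If both ends of an edge are assigned within the subtree of a node, and neither is at its top, the edge does not move to an earlier slot of that node.
3. No infinite path eventually stays in one gap.

**Lemma 5.** *If $H_\eta$ has a certificate, all plays with observation $\eta$ lie in $\varphi_i\cup\overline{\varphi_j}$. If $\eta$ is the observation of an ultimately periodic play, the converse holds for some scheme.*

*Proof.* Given a certificate and an infinite path, take the deepest node whose subtree contains almost all of the path. If the path met the top of this node only finitely often, its slot would stabilize by condition 2. This slot can be neither a child, by the choice of the node, nor a gap, by condition 3. So the path meets the top infinitely often, and condition 1 gives the claim.

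Conversely, fold $H_\eta$ along the period of the play into a finite graph, and associate this graph with the root. At each node, delete the vertices assigned to its top and sort the remaining strongly connected components topologically. Components containing a cycle become children, and the other vertices go to the corresponding gaps.

Each child is the set of recurring vertices of some play with observation $\eta$. Hence its least $p^x$-priority equals $x$ for some $x$. Label the child $x$, assign its vertices with $p^x=x$ to its top, and recurse.

Labels of equal parity increase strictly along branches. The leaves are disjoint, and every cycle passes through the first position of the period, so there are at most $w$ leaves. Conditions 1 and 2 hold by construction. Condition 3 holds because the gaps are finite and acyclic. Unfolding gives a certificate for $H_\eta$. □

For a fixed scheme, a Büchi automaton can guess a certificate position by position and check conditions 1 and 2 locally. For condition 3, it keeps the set of endpoints of paths that have stayed in one gap since the last reset. When this set is empty, it visits an accepting state and resets the set to all current gap vertices. By König's lemma, it resets infinitely often iff condition 3 holds. There are $O(wd)$ gaps and tops, so the automaton has $2^{O(w\log w)}$ states.

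Choose a scheme for each pair $i\ne j$. Take the product of the arena, the $n$ subset constructions restricted to defensible belief sets, and the certificate automata. Require in addition that all objectives hold. This Streett automaton has $2^{O(n^2w\log w)}$ states and $(nw)^{O(1)}$ pairs.

By Lemmas 1 and 5, it accepts only outcomes of DEs. If a DE exists, then one has an ultimately periodic outcome, so the automaton is nonempty for some choice of schemes. A shortest accepting lasso gives Theorem 1(a).

Trying all $2^{O(n^2wd)}$ choices of schemes decides existence in total time
$$2^{O(n^2w(d+\log w)+nwd\log(nw))}\,|\Sigma|^{O(1)}.$$
When $n\ge\log w$, we have $\log(nw)\le2n$, which gives Theorem 1(b). □
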